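# Counting without a gap: Optimal dimension estimation from one Lanczos run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov methods estimate the dimension of the principal subspace of a covariance matrix by locating a gap among the leading Ritz values. We ask what $m$ products with the sample covariance matrix reveal about the dimension $q$ when the components are too weak to open a gap. For Gaussian data with $p$ variables and proportionally many samples, we find the exact limiting power of the best test for such components, over all adaptive randomized algorithms. The optimum is attained by one Lanczos run, with no restarts or blocks, followed by a sum over all its Ritz values. For $1\ll m\ll p$ and $q=O(\sqrt{p/m})$, the same sum estimates $q$ with standard error $\sqrt{p/(mJ)}$. The constant $J$ is explicit, and no algorithm improves it. When only bounds on the strengths of the components are known, estimating a large $q$ to fixed relative accuracy takes $\Theta(1+p/q^2)$ products.

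## 1 Introduction

High dimensional data are often modeled as $q$ directions of signal in isotropic noise, and $q$ must be chosen before principal component analysis can be applied. For large data sets, the sample covariance matrix is available only through its products with vectors. Ubaru, Seghouane and Saad [1] proposed to obtain $q$ from the Krylov iteration that computes the components. They insert the leading Ritz values into a selection criterion and stop when it starts to increase. As they point out, this requires a gap in the spectrum.

A component opens a gap only if its strength exceeds the Baik–Ben Arous–Péché threshold [2, 3]. Weaker components stay inside the noise spectrum, but they still displace the Ritz values slightly. How much do the unconverged Ritz values say about the dimension? Could another use of the same number of products say more?

**Prior Work:** Above the threshold, Abi Younes, Ding and Trogdon [4] count outliers with $O(\log p)$ Lanczos steps. Simchowitz, El Alaoui and Recht [5] prove lower bounds logarithmic in $p$ for the analogous Wigner model.

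Below the threshold, Onatski, Moreira and Hallin [6] found the optimal power against a fixed number of components; see also Dobriban [7]. Jung, Chung and Lee [8] estimate a fixed rank from a linear spectral statistic. These three works use the whole spectrum and do not limit the number of products.

General lower bounds for adaptive algorithms often come from a reduction to block Krylov methods [9, 10]. That reduction replaces $m$ products by about $m^2$, which is too much to give away here. Musco et al. [11] characterize adaptive algorithms that make few queries, with an application to spectral density estimation. We know of no earlier determination of the optimal power, or of the number of products needed for counting, below the threshold.

**Contributions:** Theorem 4.1 gives the optimal power as a function of the budget and shows that Lanczos attains it. It covers few components with a budget proportional to $p$, and many components with a budget of order $p/q^2$. The envelope of [6] is the limit as the budget approaches the rank of the data. Corollary 4.2 shows that our dimension estimate is efficient. Corollary 4.3 finds the efficiency of the quadratic statistic of [1], and Theorem 4.4 treats unknown strengths.

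The results are asymptotic and assume Gaussian data, a known noise level and exact arithmetic. We report no experiments.

## 2 Preliminaries

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\Phi$ for the standard normal distribution function and $\to_d$ for convergence in distribution. Positive constants $c,C$ may change from line to line.

**Problem Formulation:** The columns of $X\in\mathbb R^{p\times n}$ are independent $\mathcal N(0,\Sigma)$ vectors, and $S=XX^T/n$. The ratio $\gamma=p/n$ converges to a limit in $(0,\infty)$. The matrix $\Sigma$ has $q$ eigenvalues $\lambda_i>\sigma$, and the others equal $\sigma$. We rescale so that $\sigma=1$. The *strength* $h_i$ of a component is defined by
$$\lambda_i=1+d_i,\qquad d_i=\sqrt\gamma\,h_i .$$
The threshold is $h_i=1$. We always write $d=\sqrt\gamma\,h$.

A sequence of covariance matrices has *profile* $\pi$ if its strengths stay in a compact subset of $(0,1)$ and their empirical distribution converges weakly to $\pi$. The *null hypothesis* is $\Sigma=I$, with expectation $\mathbb E_0$.

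An *$m$-product algorithm* chooses $v_1,\dots,v_m$ and observes $Sv_1,\dots,Sv_m$. Each choice may depend on a random seed and on all earlier answers. It has no other access to $X$, and its computation is unrestricted. By Gram–Schmidt, we may take the $v_t$ orthonormal. Let $V_t=[v_1,\dots,v_t]$ and $P_t=I-V_tV_t^T$. Let $\mathcal F_t$ be generated by the seed and the first $t$ answers.

## 3 Proposed Method

For $0<h<1$, define
$$z(h)=1+\gamma+\sqrt\gamma\,(h+h^{-1}),\qquad a(h)=\frac{h(1+d)}{1-h^2},\qquad b(h)=\frac{d+h^2}{1-h^2}.$$
The point $z(h)$ lies above the edge $(1+\sqrt\gamma)^2$ of the noise spectrum. Let $\bar a,\bar b$ be the averages of $a,b$ under $\pi$, and put
$$J=\tfrac12(\bar a^2+\bar b^2),\qquad \Delta=\sqrt{p/(mJ)} .$$
Let $\theta_1,\dots,\theta_m$ be the Ritz values after $m$ Lanczos steps from a uniformly random unit vector. Our statistic and our dimension estimate are
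$$R_m=-\frac12\sum_{j=1}^m\int\log\big(z(h)-\theta_j\big)\,\pi(dh),\qquad \hat q=\Delta^2(R_m-r_m).\tag{1}$$
The deterministic centering $r_m$ is given in Section 3.2. We set $R_m=+\infty$ if some $\theta_j\ge z(h)$ with $h\in\operatorname{supp}\pi$.

### 3.1 Derivation

We start from the known likelihood ratio for the full data.

**Proposition 3.1** ([6]). *Let $q$ be fixed, and let the strengths converge to limits in $(0,1)$. Let $L$ be the likelihood ratio of $S$ under uniformly random eigenvectors of $\Sigma$, relative to the null hypothesis. Under the null hypothesis, there are constants $c_n$ such that*
$$\log L=-\frac12\sum_{i=1}^q\log\det\big(z(h_i)I-S\big)-c_n+o_P(1)\ \to_d\ \mathcal N(-\mathcal I_*/2,\ \mathcal I_*),$$
*where $\mathcal I_*=\lim-\frac12\sum_{i,j}\log(1-h_ih_j)$.*

Next we describe what an adaptive algorithm observes. Put $A_0=nS$ and
$$y_t=\frac{A_{t-1}v_t}{(v_t^TA_{t-1}v_t)^{1/2}},\qquad A_t=A_{t-1}-y_ty_t^T,\qquad Y_t=[y_1,\dots,y_t].$$
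Then $A_tV_t=0$, and the seed together with $Y_t$ generates $\mathcal F_t$. Write $y_t=\xi_tv_t+g_t$ with $g_t=P_ty_t$. Let
$$\Sigma_t=\Sigma-\Sigma V_t(V_t^T\Sigma V_t)^{-1}V_t^T\Sigma .$$

**Lemma 3.2.** *Let $t<\min(n,p)$ and $s_t=v_t^T\Sigma_{t-1}v_t$. Given $\mathcal F_{t-1}$,*
$$\xi_t^2\sim s_t\chi^2_{n-t+1},\qquad g_t\mid\xi_t\sim\mathcal N\big(\xi_tP_t\Sigma_{t-1}v_t/s_t,\ \Sigma_t\big).$$
*Given $\mathcal F_t$, the matrix $A_t$ is Wishart with $n-t$ degrees of freedom and covariance $\Sigma_t$. Under the null hypothesis, $\Sigma_t=P_t$.*

*Proof.* The vector $v_t$ is $\mathcal F_{t-1}$-measurable. Apply the partition theorem for Wishart matrices [12, Theorem 3.2.10] to $A_{t-1}$, and use induction. The theorem's proof, by regression on the first row of the Gaussian factor, also covers singular Wishart matrices. ∎

The use of this decomposition for adaptive queries is due to Braverman, Hazan, Simchowitz and Woodworth [13].

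Under the null hypothesis, every algorithm thus leaves unseen a white Wishart matrix with dimensions $p-m$ and $n-m$. For that matrix, the point $z(h)$ corresponds to the strength $h'\in(0,h)$ solving
$$n\,z(h)=(n-m)+(p-m)+\sqrt{(n-m)(p-m)}\,\big(h'+1/h'\big).\tag{2}$$
Subtracting the variance associated with the unseen matrix from the total suggests the quantity
$$\mathcal I_m=\frac12\sum_{i,j=1}^q\log\frac{1-h_i'h_j'}{1-h_ih_j}.\tag{3}$$
We will prove that Lanczos extracts this much information and that no algorithm extracts more.

### 3.2 Krylov subspace methods

Let $\eta_t=|g_t|$ and $\eta_0=0$. Lanczos is the choice $v_{t+1}=g_t/\eta_t$. Its tridiagonal matrix $T_m=V_m^TSV_m$ has entries
$$(T_m)_{tt}=(\xi_t^2+\eta_{t-1}^2)/n,\qquad (T_m)_{t,t+1}=\xi_t\eta_t/n.\tag{4}$$
Under the null hypothesis, $\xi_t^2\sim\chi^2_{n-t+1}$ and $\eta_t^2\sim\chi^2_{p-t}$ are independent. This is the bidiagonal model of [14], and it allows the null law of $R_m$ to be simulated without data. We define $r_m$ as the value of $R_m$ when $\xi_t^2=n-t+1$ and $\eta_t^2=p-t$ for all $t\ge1$.

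**Proposition 3.3.** *Let $m\to\infty$, $m=o(p)$ and $q=O(\Delta)$. If $\Sigma$ has profile $\pi$, or if $q=0$, then $(\hat q-q)/\Delta\to_d\mathcal N(0,1)$.*

The proof is in Appendix A.

> **Algorithm 1.**
> **Input:** data $X$, budget $m$, profile $\pi$, level $\alpha$.
> 1. Run $m$ Lanczos steps on $S$ from a random unit vector.
> 2. Compute all eigenvalues of $T_m$, and form $R_m$ and $\hat q$ by (1).
> 3. Reject $q=0$ if $R_m$ exceeds its null $(1-\alpha)$-quantile.
>
> **Output:** the decision and $\hat q$.

***Cost:*** The Lanczos run takes $O((\mathrm{nnz}(X)+p)m)$ operations. The remaining work involves only $T_m$.

## 4 Analysis

We first compare Algorithm 1 with all algorithms that have the same budget, and then turn to the estimation of $q$. The proofs are in Appendix B.

### 4.1 Optimal power

**Theorem 4.1.** *Let $m\to\infty$, and consider sequences of covariance matrices in one of two regimes.*

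*(a) The dimension $q$ and the strengths $h_i\in(0,1)$ are fixed, $\pi$ is their empirical distribution, and $m/\min(n,p)$ has a limit in $(0,1)$.*

*(b) The dimension $q$ tends to infinity, the profile is $\pi$, and $q^2m/p$ has a limit in $(0,\infty)$.*

*Then $\mathcal I_m$ has a limit $\mathcal I$, which in regime (b) equals $\lim q^2/\Delta^2$. For $\alpha\in(0,1)$, the power of Algorithm 1 converges, along every such sequence, to*
$$\Phi\big(\Phi^{-1}(\alpha)+\sqrt{\mathcal I}\big).\tag{5}$$
*Conversely, for every sequence of $m$-product tests of asymptotic level at most $\alpha$, there is such a sequence of covariance matrices along which the upper limit of the power is at most (5).*

The competing tests may know $q$ and $\pi$. In contrast, the Lanczos queries depend on neither, so one run serves all these alternatives at once.

### 4.2 Performance Analysis

The error law in Proposition 3.3 is the best possible.

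**Corollary 4.2.** *Let $m\to\infty$ and $m=o(p)$, and fix $x,\varepsilon>0$. For every sequence of $m$-product estimators $\tilde q$, there are covariance matrices with profile $\pi$ and $q=O(\Delta)$ such that*
$$\liminf\ \mathbb P\big(|\tilde q-q|\ge x\Delta\big)\ge2\Phi(-x)-\varepsilon .$$

For example, if $p=n$ and all strengths equal $h$, the optimal standard error is $\frac{1-h}{h}\sqrt{p/m}$.

The criterion of [1] uses the sum of $(\theta_j-\sigma)^2$ over the leading Ritz values. Extending this sum to all Ritz values gives a test that needs neither a gap nor a profile.

**Corollary 4.3.** *In regime (b), the level-$\alpha$ test that rejects for large $\sum_{j\le m}(\theta_j-1)^2$ has limiting power $\Phi(\Phi^{-1}(\alpha)+\sqrt{\mathcal I}\cos\vartheta)$. Here $\vartheta$ is the limiting angle between $(2\sqrt\gamma,\,1+\gamma)$ and $(\bar a,\bar b)$. If $p/n\to1$, this test is optimal for every profile.*

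**Theorem 4.4.** *Fix $0<h_-<h_+<\infty$ and $\varepsilon>0$. There is a constant $C$ such that, for $C\le m\le p$, some $m$-product estimator satisfies*
$$\mathbb P\Big(|\tilde q-q|\le\varepsilon q+C\sqrt{p/m}\Big)\ge1-\varepsilon$$
*for every $\Sigma$ whose strengths lie in $[h_-,h_+]$.*

*Conversely, let $h_-<1$, $q\to\infty$ and $1\le m=o(p/q^2)$. For every $m$-product test of dimension $q$ against dimension $2q$ in this class, the two worst-case error probabilities sum to at least $1-o(1)$.*

Hence a fixed relative accuracy better than $1/3$ costs $\Theta(1+p/q^2)$ products. Without a gap, a larger dimension is cheaper to estimate, and a bounded number of products suffices once $q\ge\sqrt p$. The estimator in Theorem 4.4 combines two standard tools, stochastic trace estimation [15] and moment inversion [16]. The new part is the matching lower bound.

## Appendix A. Proofs for the derivation

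**Proof of Proposition 3.3.**

*Step 1: the overlaps.* Write $\Sigma=I+UDU^T$, where $U^TU=I_q$ and $D=\operatorname{diag}(d_i)$. Put
$$w_t=U^Tv_t,\qquad H_t=\sum_{s\le t}w_sw_s^T,\qquad D_t=(D^{-1}+H_t)^{-1}.$$
The Woodbury formula gives $\Sigma_t=P_t+P_tUD_tU^TP_t$. By Lemma 3.2,
$$\xi_t^2=(1+w_t^TD_{t-1}w_t)\,\tilde\xi_t^2,\qquad g_t=P_t\zeta_t+k_t,\qquad k_t=P_tU\big(\xi_tD_tw_t+D_t^{1/2}\zeta_t'\big).$$
Here $\tilde\xi_t^2\sim\chi^2_{n-t+1}$, $\zeta_t\sim\mathcal N(0,I_p)$ and $\zeta_t'\sim\mathcal N(0,I_q)$ are independent of each other and of the past. If $q=0$, the terms involving $U$ vanish.

Let $\tau$ be the first $t$ with $\operatorname{tr}H_t>(m/p)^{1/4}$. With probability tending to one, $\xi_t^2/n$ and $\eta_t^2/p$ are $1+o(1)$ for all $t\le m$ with $t<\tau$. Since $U^TP_tU=I-H_t$, for these $t$ we have
$$w_{t+1}=\big(\operatorname{diag}(h_i)+o(1)\big)w_t+p^{-1/2}\big((I+D)^{1/2}+o(1)\big)e_t ,$$
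with errors uniform in operator norm. The vector $e_t$ is the Gaussian vector $U^TP_t(\zeta_t+UD_t^{1/2}\zeta'_t)$, normalized by its conditional covariance. Continuing with fresh Gaussian vectors from time $\tau$ on makes the $e_t$ independent and standard.

Let $\bar w_t$ solve this recursion without the $o(1)$ terms, with $\bar w_1=w_1$. The strengths are bounded away from one, and $\mathbb E|w_1|^2=q/p$. Young's convolution inequality therefore gives
$$\sum_{t\le\tau\wedge m}|w_t|^2=O_P(mq/p),\qquad\sum_{t\le\tau\wedge m}|w_t-\bar w_t|^2=o_P(mq/p).$$
As $mq/p=O(\sqrt{m/p})$, it follows that $\mathbb P(\tau\le m)\to0$.

*Step 2: the Lanczos coefficients.* Let $\omega_t$ be bounded deterministic weights with $m^{-1}\sum_t|\omega_t-1|\to0$. Apart from their geometrically decaying initial values, the coordinates of $\bar w_t$ are independent Gaussian autoregressions. A mean and variance calculation gives, for bounded numbers $c_i$,
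$$\sum_t\omega_t\sum_ic_iw_{t,i}^2=\frac mp\sum_ic_i\frac{1+d_i}{1-h_i^2}+o_P(mq/p).$$
Taking $c_i=d_i$ yields $\sum\omega_t(\xi_t^2-\tilde\xi_t^2)=mq(\bar a/\sqrt\gamma+o_P(1))$. Taking $c_i=d_i^2$ yields
$$\sum\omega_t|k_t|^2=\sum\omega_t\big(n|Dw_t|^2+\operatorname{tr}D\big)+o_P(mq)=mq\big(\bar b+o_P(1)\big).$$
The cross terms dropped here, and also $\sum\omega_t\zeta_t^Tk_t$, are martingales with total conditional variance $O_P(mq)$.

The variables $\tilde\xi_t^2$ and $|P_t\zeta_t|^2$ are independent chi-squares, and $mq=O(\sqrt{mp})$. Hence
$$\begin{aligned}\sum\omega_t\big(\xi_t^2-(n-t+1)\big)&=\sqrt{2mn}\,Z_1+mq\,\bar a/\sqrt\gamma+o_P(\sqrt{mp}),\\ \sum\omega_t\big(\eta_t^2-(p-t)\big)&=\sqrt{2mp}\,Z_2+mq\,\bar b+o_P(\sqrt{mp}),\end{aligned}\tag{6}$$
where $(Z_1,Z_2)\to_d\mathcal N(0,I_2)$ does not depend on the weights. The same decomposition shows that the squares of the summands in (6) add up to $O_P(mp)$.

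*Step 3: linearization.* By (4), $R_m=-\frac12\int\log\det(z(h)I-T_m)\,d\pi$ is a function of the variables $\xi_t^2/n$ and $\eta_t^2/n$. Expand it about the point that defines $r_m$. Along the segment, the tridiagonal matrix has norm at most $(1+\sqrt\gamma)^2+o(1)$, so its resolvents at $z(h)$ are bounded. The second-order remainder is therefore $O_P(m/p)$.

As $t$ and $m-t$ tend to infinity, the Neumann series shows that the $(t,t+j)$ resolvent entry approaches
$$\frac{h^{1+|j|}}{\sqrt\gamma\,(1-h^2)} .$$
This is its value for the doubly infinite matrix with diagonal $1+\gamma$ and off-diagonal $\sqrt\gamma$. The derivatives of $R_m$ in $\xi_t^2/n$ and $\eta_t^2/n$ are thus bounded, and away from the two ends they approach $\bar a/(2\sqrt\gamma)$ and $\bar b/(2\gamma)$. Now (6) gives
$$R_m-r_m=\sqrt{\frac m{2p}}\,(\bar aZ_1+\bar bZ_2)+\frac{qmJ}{p}+o_P\big(\sqrt{m/p}\big).$$
Multiplying by $\Delta$ proves the proposition. ∎

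## Appendix B. Proofs for the analysis

We use the following form of the Wick expansion for real Wishart matrices [17]. Let $Z$ be standard Gaussian with both dimensions $O(n)$, and let the $B_i$ be symmetric with bounded norms. The joint cumulant of $r$ traces $\operatorname{tr}(B_iZZ^T/n)^{k_i}$ is a sum over connected pairings. Each term is a positive coefficient times a product of traces of words in the $B_i$. For fixed $k_i$, the cumulant is $O(n^{2-r})$.

### B.1 Proof of Theorem 4.1 in regime (a)

We work under the null hypothesis and put $z_i=z(h_i)$. By Lemma 3.2, $S=\hat S+W$, where $\hat S=Y_mY_m^T/n$. In an $\mathcal F_m$-measurable basis of the range of $P_m$, we may write $W=ZZ^T/n$. The matrix $Z$ is standard Gaussian of size $(p-m)\times(n-m)$ and independent of $\mathcal F_m$. Put
$$\Lambda^\circ=-\frac12\sum_i\log\det(I-W/z_i).$$
By (2) and Proposition 3.1 in the smaller dimensions, $\Lambda^\circ$ minus a deterministic centering converges to $\mathcal N(0,\mathcal I')$. Here $\mathcal I'=\lim-\frac12\sum_{i,j}\log(1-h_i'h_j')$, so that $\mathcal I=\mathcal I_*-\mathcal I'>0$.

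Fix $\rho<1$ such that $\rho\min z_i>(1+\sqrt\gamma)^2$ in the limit. The event $E=\{\|S\|\le\rho\min z_i\}$ has probability tending to one.

**The converse.** Condition on $\mathcal F_m$, with $\|\hat S\|\le\rho\min z_i$. Let $B_i$ be the compression of $(z_iI-\hat S)^{-1}$ to the range of $P_m$. Since $\hat S\succeq0$,
$$z_i^{-1}I\preceq B_i\preceq CI.\tag{7}$$
On $E$ we have $W\preceq\rho(z_iI-\hat S)$. Thus $Z$ lies in the convex set $\mathcal C=\{Z:\|B_i^{1/2}Z\|^2\le\rho n\text{ for all }i\}$, and
$$-\frac12\sum_i\log\det(z_iI-S)=-\frac12\sum_i\log\det(z_iI-\hat S)+\sum_{k\ge1}\sum_i\frac{\operatorname{tr}(B_iW)^k}{2k}.$$
Let $\Lambda_K$ be the part of the last sum with $k\le K$. Let $\Lambda_K^\circ$ be the same expression with $B_i=z_i^{-1}I$. We need three facts.

First, the $k$th term has gradient in $Z$ of Frobenius norm at most $C\rho^k$ on $\mathcal C$. Extend the tail $k>K$ from $\mathcal C$ to a $C\rho^K$-Lipschitz function. By the Gaussian Poincaré inequality, the extension has conditional standard deviation at most $C\rho^K$. The same holds for the tail of $\Lambda^\circ$.

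Second, for fixed $K$, the cumulants of $\Lambda_K$ and $\Lambda^\circ_K$ of order at least three tend to zero, uniformly under (7). Both are therefore asymptotically Gaussian. With the first fact, this gives
$$\lim_{K\to\infty}\limsup_n\big|\operatorname{Var}\Lambda_K^\circ-\mathcal I'\big|=0 .$$

Third, the covariance of $\operatorname{tr}(B_iW)^k$ and $\operatorname{tr}W^l$ is a polynomial with nonnegative coefficients in the numbers $\operatorname{tr}B_i^j$. By (7), it is at least its value at $B_i=z_i^{-1}I$. Summing gives $\operatorname{Cov}(\Lambda_K,\Lambda^\circ_K\mid\mathcal F_m)\ge\operatorname{Var}\Lambda^\circ_K$. By Cauchy–Schwarz,
$$\operatorname{Var}(\Lambda_K\mid\mathcal F_m)\ge\operatorname{Var}\Lambda_K^\circ .$$

Let $K\to\infty$ slowly with $n$. These facts and Proposition 3.1 produce $\mathcal F_m$-measurable variables $\mu_n$ and $s_n^2\ge\mathcal I'-o(1)$ such that, for every real $x$,
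$$\mathbb E_0\big[e^{\mathrm ix\log L}\mid\mathcal F_m\big]=e^{\mathrm ix\mu_n-x^2s_n^2/2}+o_P(1).$$
For an independent standard normal $\zeta$, both $\mu_n+s_n\zeta$ and $\mu_n-s_n\zeta$ then converge in law. Hence $(\mu_n,s_n)$ is tight.

Let $\varphi_n\in[0,1]$ be the test. Every subsequence has a further subsequence along which
$$(\varphi_n,\mu_n,s_n,\log L)\to_d\Big(\varphi,\ \mu,\ s,\ \mu+\sqrt{s^2-\mathcal I'}\,\zeta_1+\sqrt{\mathcal I'}\,\zeta_2\Big).$$
Here $\zeta_1,\zeta_2$ are independent standard normals, independent of $(\varphi,\mu,s)$. Put $\Lambda'=\mu+\sqrt{s^2-\mathcal I'}\,\zeta_1+\mathcal I'/2$. The last coordinate above has law $\mathcal N(-\mathcal I_*/2,\mathcal I_*)$. Dividing characteristic functions shows that $\Lambda'\sim\mathcal N(-\mathcal I/2,\mathcal I)$.

The variables $L$ are uniformly integrable, because they and their limit have mean one. Hence $\mathbb E_0[L\varphi_n]\to\mathbb E[e^{\Lambda'}\varphi]$. Since $\mathbb E\varphi\le\alpha$, the Neyman–Pearson lemma bounds this by (5). Finally, $\mathbb E_0[L\varphi_n]$ is the power averaged over the eigenvectors of $\Sigma$, so some choice of eigenvectors gives no greater power.

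**Attainment.** For Lanczos, put $v=v_{m+1}$ and regard $W$ as acting on the range of $P_m$. For $z=z_i$, a Schur complement gives
$$\det(zI-S)=\det(zI-T_m)\,\det(zI-W)\,\big(1-\beta\,v^T(zI-W)^{-1}v\big),$$
where $\beta=\eta_m^2/n+(\xi_m\eta_m/n)^2\,[(zI-T_m)^{-1}]_{mm}$.

The last factor equals $v^T(zI-W)^{-1}v\big/v^T(zI-S)^{-1}v$, so it is at least $1-\rho$ on $E$. It also converges in probability to a constant. For $v^T(zI-W)^{-1}v$, this follows from rotation invariance and the Marchenko–Pastur law. For $\beta$, expand the resolvent in a Neumann series. Each term involves boundedly many entries near the corner of $T_m$, and these converge by (4).

Consequently $\log L=qR_m+\Lambda^\circ-c_n'+o_P(1)$, with $c_n'$ deterministic and $R_m$ independent of $\Lambda^\circ$. Dividing characteristic functions shows that the centered $qR_m$ is asymptotically normal with variance $\mathcal I$. It is asymptotically jointly normal with $\log L$, with covariance $\mathcal I$. Le Cam's third lemma gives the power (5). The random start makes this power independent of the eigenvectors of $\Sigma$. ∎

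### B.2 The effect of one component

In regime (b), Proposition 3.1 does not apply. We will add the components one at a time, which requires a sharp bound on the effect of each. Throughout this subsection, $m\to\infty$ and $m=o(p)$. Put $\mathcal U=\Phi'\circ\Phi^{-1}$, with $\mathcal U(0)=\mathcal U(1)=0$.

**Proposition B.1.** *Let $\mathbb E_1$ refer to $\Sigma=I+d\,uu^T$, where $h\sim\pi$ and $u$ is an independent uniform unit vector. Uniformly over all $m$-product tests $\varphi\in[0,1]$,*
$$|\mathbb E_1\varphi-\mathbb E_0\varphi|\le\big(\mathcal U(\mathbb E_0\varphi)+o(1)\big)/\Delta .$$

Fix $h\in\operatorname{supp}\pi$ and put $\kappa=d/(1+d)$. For given $u$, the likelihood ratio of the data is $(1+d)^{-n/2}\exp(\kappa u^TA_0u/2)$. Under the null hypothesis, $u^TA_tu\sim|P_tu|^2\chi^2_{n-t}$ given $\mathcal F_t$. The likelihood ratio of $\mathcal F_t$ is therefore
$$\ell_t(u)=(1+d)^{-t/2}\big(1+d|V_t^Tu|^2\big)^{-(n-t)/2}\exp\big(\kappa|Y_t^Tu|^2/2\big).\tag{8}$$
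Let $L_t^h$ be its average over $u$. Let $\nu_t$ be the posterior law of $u$, with density $\ell_t/L_t^h$. Define
$$\Omega_t=I+\frac d\gamma V_tV_t^T-\frac\kappa pY_tY_t^T .$$
Call the history at time $t$ *$\delta$-tame* if
$$\max_{s\le t}\xi_s\le(1+\delta)\sqrt n\quad\text{and}\quad\|[g_1,\dots,g_t]\|\le(1+\delta)\sqrt p .$$

**Lemma B.2.** *For sufficiently small $\delta$, the following hold uniformly over $h\in\operatorname{supp}\pi$, $t\le m$ and $\delta$-tame histories.*

1. *$cI\preceq\Omega_t\preceq CI$, and $\|P_t\Omega_t^{-1}P_t\|\le\frac{1+d}{1-h^2}+O(\delta)$.*
2. *For fixed $\varepsilon>0$, large $p$ and every unit vector $v$, $\ \nu_t\{(v^Tu)^2>\varepsilon\}\le e^{-c(\varepsilon)p}$.*
3. *$\big\|p\int uu^T\,d\nu_t-\Omega_t^{-1}\big\|=o(1)$.*

*Proof.* We drop the subscript $t$. For a unit vector $u$, put $x=|V^Tu|$. Then $|Y^Tu|\le(1+\delta)(\sqrt n\,x+\sqrt p)$, which gives
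$$(1+d)\,u^T\Omega u+O(\delta)\ \ge\ (1-hx)^2=(1-h^2)(1-x^2)+(x-h)^2 .$$
The middle expression shows that $\Omega\succeq cI$. The last one then shows that $(1+O(\delta))\Omega\succeq\frac{1-h^2}{1+d}P$. The upper bound on $\Omega$ is immediate, so part 1 follows.

Let $\mathcal K$ be spanned by $v$ and the columns of $V$ and $Y$. Its dimension is $k\le2m+1$. Under $\nu$, the projection $w$ of $u$ on $\mathcal K$ has density proportional to $e^{-p\psi(w)/2}$ on the unit ball, where
$$p\,\psi(w)=-(p-k-2)\log(1-|w|^2)+(n-t)\log\big(1+d|V^Tw|^2\big)-\kappa|Y^Tw|^2 .$$
Apply $-\log(1-x)\ge x+x^2/2$ and $\log(1+x)\ge x-x^2/2$. The quartic terms have a nonnegative sum, because $nd^2=ph^2\le p-k-4$ for large $p$. Hence
$$\psi(w)\ge w^T\Omega w-o(1)|w|^2\ge c|w|^2 .$$
Also $\psi(w)\le C|w|^2$ for $|w|\le1/2$. Comparing with Gaussian integrals in dimension $k=o(p)$, we get
$$\nu\{|w|^2>\varepsilon\}\le C^ke^{-c\varepsilon p}.\tag{9}$$
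This proves part 2. The bound (9) also holds with the weight $(1-|w|^2)^{-1}$, which only changes $p-k-2$ to $p-k-4$.

For part 3, put $\Gamma=p\int ww^Td\nu$. Differentiation gives
$$\tfrac12\nabla\psi(w)=\Omega w+e_1(w)\,w+e_2(w)\,VV^Tw .$$
The scalars $e_j(w)$ are $O(\varepsilon)+o(1)$ when $|w|^2\le\varepsilon$, and they are $O((1-|w|^2)^{-1})$ everywhere. Integration by parts gives $\frac p2\int\nabla\psi(w)w^Td\nu=I$ on $\mathcal K$. With (9), this yields
$$\|\Omega\Gamma-I\|\le(C\varepsilon+o(1))\|\Gamma\|+o(1)\quad\text{on }\mathcal K .$$
Since $\varepsilon$ is arbitrary, $\Gamma=\Omega^{-1}+o(1)$ on $\mathcal K$.

Finally, $\nu$ is invariant under orthogonal maps of $\mathcal K^\perp$. So $p\int uu^Td\nu$ is block diagonal, and by (9) its block on $\mathcal K^\perp$ is $(1+o(1))I$. On that subspace $\Omega=I$. ∎

**Proof of Proposition B.1.** We work under the null hypothesis and fix a small $\delta>0$. Constants in exponentially small terms may depend on $\delta$.

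*Step 1: the history is tame.* Write $g_t=P_t\zeta_t$, with independent standard Gaussian vectors $\zeta_t\in\mathbb R^p$. Then $[g_1,\dots,g_m]=[\zeta_1,\dots,\zeta_m]-V_mN$, where $N$ is triangular with entries $v_s^T\zeta_t$ for $s\le t$. These entries are independent standard normals, because $v_1,\dots,v_t$ are orthonormal and chosen before $\zeta_t$. The usual norm bounds for Gaussian matrices, with a chi-square bound for the $\xi_t$, show that the history at time $m$ is $\delta$-tame with probability at least $1-e^{-cp}$.

*Step 2: a martingale approximation.* Condition on a $\delta$-tame history at time $t-1$. Represent $\xi_t=|\omega|$ with $\omega\sim\mathcal N(0,I_{n-t+1})$. Then $\log(L_t^h/L_{t-1}^h)$ is a function of the standard Gaussian vector $(\omega,g_t)$.

Let $\mathcal B$ be the convex set of values of this vector for which the new history is $2\delta$-tame. With $G=[g_1,\dots,g_{t-1}]$, we have
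$$\|[G,g_t]\|^2\le\max(\|G\|^2,|g_t|^2)+|G^Tg_t| .$$
So the vector lies in $\mathcal B$ if $\xi_t\le(1+\delta)\sqrt n$, $|g_t|\le(1+\delta)\sqrt p$, and the projection of $g_t$ on the range of $G$ has norm at most $\delta\sqrt p$. Thus $\mathcal B^c$ has null probability at most $e^{-cp}$.

The same is true under the alternative with strength $h$. By Lemma B.2(2), we may assume that $(v_t^Tu)^2\le\varepsilon$, with $\varepsilon$ much smaller than $\delta^2$. By Lemma 3.2, the alternative then multiplies $\xi_t^2$ by $1+O(\varepsilon)$. It adds to $g_t$ a vector of norm $O(\sqrt\varepsilon\,\xi_t+|\zeta|)$, with $\zeta$ a scalar standard normal. Hence
$$\mathbb E_0\big[(L_t^h/L_{t-1}^h)\mathbf 1_{\mathcal B}\mid\mathcal F_{t-1}\big]=1-O(e^{-cp}).\tag{10}$$

By (8) and Lemma B.2(3), on $\mathcal B$ we have
$$\nabla_{y_t}\log L_t^h=\frac\kappa p\big(\Omega_t^{-1}+o(1)\big)y_t .\tag{11}$$
So $\log(L_t^h/L_{t-1}^h)$ is $Cp^{-1/2}$-Lipschitz in $(\xi_t,g_t)$ on $\mathcal B$. Let $f_t^h$ be its McShane extension, which has the same Lipschitz bound as a function of $(\omega,g_t)$. If the history at time $t-1$ is not $\delta$-tame, set $f_t^h=0$.

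By Gaussian concentration, $f_t^h$ is conditionally sub-Gaussian with variance parameter $C/p$. Together with (10) and Cauchy–Schwarz on $\mathcal B^c$, this gives
$$\mathbb E_0[e^{f_t^h}\mid\mathcal F_{t-1}]=1+O(e^{-cp}),\qquad\mathbb E_0[f_t^h\mid\mathcal F_{t-1}]=O(1/p).$$
Put $F=\sum_tf_t^h$ and $M^h=\sum_t(f_t^h-\mathbb E_0[f_t^h\mid\mathcal F_{t-1}])$. Then $F=M^h+O(m/p)$, and $M^h$ is sub-Gaussian with variance parameter $Cm/p$.

On $\delta$-tame histories, $L_m^h=e^F$. The other histories contribute $O(e^{-cp})$ to $\mathbb E_0e^F=1+O(me^{-cp})$. Since $\mathbb E_0L_m^h=1$, their contribution to $\mathbb E_0L_m^h$ is also exponentially small. Expanding the exponential, we obtain
$$\mathbb E_0|L_m^h-1-M^h|=O(m/p),\tag{12}$$
uniformly in $h$.

*Step 3: the variance of one step.* Condition again on a $\delta$-tame history at time $t-1$. Put $v=v_t$, $\hat g=g_t/\sqrt p$, $\hat y=y_t/\sqrt p$ and $r=v^T\Omega_{t-1}^{-1}v$. With conditional probability $1-o(1)$:

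- $|\hat g|=1+o(1)$ and $\hat y=v/\sqrt\gamma+\hat g+o(1)$;
- the projection of $\hat g$ on the span of the columns of $V_t$ and $Y_{t-1}$ is $o(1)$.

On this event, put $w=h\Omega_{t-1}^{-1}v+(d+h^2r)\hat g$. Then $v^Tw=hr$ and $\kappa\hat y^Tw=\kappa d+h^2r+o(1)$. Since $\Omega_t=\Omega_{t-1}+(d/\gamma)vv^T-\kappa\hat y\hat y^T$, we find
$$\Omega_tw=(1-\kappa)(hv+d\hat g)+o(1)=\kappa\hat y+o(1).$$
Thus $\sqrt p$ times the gradient (11) equals $w+o(1)$.

Now average over $h$, remembering that $\Omega_{t-1}$ and $r$ depend on $h$. Put
$$f=\int f_t^h\,d\pi,\qquad Q=\int h\,P_{t-1}\Omega_{t-1}^{-1}P_{t-1}\,d\pi,\qquad e=\int(d+h^2r)\,d\pi .$$
Lemma B.2(1) gives
$$Q\succeq0,\qquad\|Q\|\le\bar a+O(\delta),\qquad0\le e\le\bar b+O(\delta).$$
Since $\sqrt p\,\nabla f$ is bounded, the gradient of $f$ in $(\omega,g_t)$ satisfies
$$\sqrt p\,\nabla f=\Big((v^TQv)\frac{\omega}{|\omega|},\ P_tQv+e\hat g\Big)+o(1)\quad\text{in conditional }L^2 .$$

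Every Lipschitz function of a standard Gaussian vector satisfies the known refinement of the Poincaré inequality
$$\operatorname{Var}f\le\tfrac12\mathbb E|\nabla f|^2+\tfrac12|\mathbb E\nabla f|^2 .$$
Indeed, if $f_k$ is its Hermite component of degree $k$, the two sides are $\sum_{k\ge1}\|f_k\|_2^2$ and $\frac12\sum_kk\|f_k\|_2^2+\frac12\|f_1\|_2^2$. Using $|Qv|^2=(v^TQv)^2+|P_tQv|^2\le\|Q\|\,v^TQv$, we conclude that
$$\begin{aligned}p\operatorname{Var}(f\mid\mathcal F_{t-1})&\le\tfrac12\big(2|Qv|^2-(v^TQv)^2+e^2\big)+o(1)\\&\le\tfrac12\big(\|Q\|^2+e^2\big)+o(1)\ \le\ J+O(\delta)+o(1).\end{aligned}\tag{13}$$
This bound holds whichever query the algorithm chooses.

*Step 4: comparison with a Gaussian.* Put $M=\Delta\int M^h\,d\pi$. It is a sum of $m$ martingale differences. By (13), their conditional variances are at most $s^2/m$, with a deterministic $s^2=1+O(\delta)+o(1)$. Their third absolute moments are $O(m^{-3/2})$.

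Let $\Psi$ be convex with bounded second and third derivatives. Replace the differences by independent $\mathcal N(0,s^2/m)$ variables, starting from the last. By Taylor's formula and $\Psi''\ge0$, each replacement lowers the expectation of $\Psi$ by at most $O(m^{-3/2})$. So $\mathbb E_0\Psi(M)\le\mathbb E\Psi(s\zeta)+O(m^{-1/2})$, with $\zeta$ standard normal. Smoothing the positive part gives, uniformly in $x$,
$$\mathbb E_0(M-x)_+\le\mathbb E(\zeta-x)_++O(\delta)+o(1).$$
Let $\beta=\mathbb E_0\varphi$. The cases $\beta\in\{0,1\}$ are trivial. Otherwise take $x=\Phi^{-1}(1-\beta)$, which gives
$$\mathbb E_0[M\varphi]\le x\beta+\mathbb E_0(M-x)_+\le\mathcal U(\beta)+O(\delta)+o(1).$$
By (12), $\mathbb E_1\varphi-\mathbb E_0\varphi=\mathbb E_0[M\varphi]/\Delta+O(m/p)$, and $m/p=o(1/\Delta)$. Letting $\delta\to0$ proves the upper bound. Applying it to $1-\varphi$ gives the other sign. ∎

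### B.3 Proof of Theorem 4.1 in regime (b)

Expanding (2) for $m=o(p)$ gives, uniformly over the strengths,
$$\log\frac{h}{h'}=\frac mp\big(k(h)+o(1)\big),\qquad k(h)=\frac{4\sqrt\gamma\,h+(1+\gamma)(1+h^2)}{2(1-h^2)} .$$
Direct multiplication shows that
$$\frac{h_ih_j\big(k(h_i)+k(h_j)\big)}{1-h_ih_j}=a(h_i)a(h_j)+b(h_i)b(h_j).$$
Hence $\mathcal I_m=q^2/\Delta^2+o(1)$, and attainment follows from Proposition 3.3.

For the converse we use a hybrid argument. The way its steps add up is the idea behind group privacy in Gaussian differential privacy [18].

Draw independent strengths $h_i\sim\pi$ and uniform unit vectors $u_i$. Put
$$K_i=(I+d_iu_iu_i^T)^{1/2},\qquad N_j=K_1\cdots K_j,\qquad\Sigma^{(j)}=N_jN_j^T,$$
with $N_0=I$. Let $\beta_j$ be the rejection probability of a given $m$-product test under the random covariance $\Sigma^{(j)}$.

If $S$ is a null sample covariance, then $N_{j-1}SN_{j-1}^T$ is a sample covariance for $\Sigma^{(j-1)}$. If instead $S$ comes from $K_j^2$, the same matrix is a sample covariance for $\Sigma^{(j)}$. A product with it costs one product with $S$, and $N_{j-1}$ can be included in the seed. Proposition B.1 therefore gives, uniformly in $j$,
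$$|\beta_j-\beta_{j-1}|\le\big(\mathcal U(\beta_{j-1})+o(1)\big)/\Delta.\tag{14}$$
We have $(\Phi^{-1})'=1/\mathcal U$ and $\Delta\to\infty$. So $\Phi^{-1}(\beta_j)$ moves by at most $(1+o(1))/\Delta$ per step while $\beta_j$ is in any fixed compact subset of $(0,1)$. Consequently, if $\limsup\beta_{j_0}\le\alpha$ and $(j_1-j_0)/\Delta\to x\ge0$, then
$$\limsup\beta_{j_1}\le\Phi\big(\Phi^{-1}(\alpha)+x\big).\tag{15}$$

It remains to check that $\Sigma^{(j)}$ has the required form when $j\to\infty$ and $j=O(\Delta)$. Put $U=[u_1,\dots,u_j]$. Then $\mathbb E\|U^TU-I\|_F^2\le j^2/p=O(1/m)$. Let $T$ be the strictly upper triangular part of $U^TU$, and let $D=\operatorname{diag}(\sqrt{1+d_i}-1)$. Expanding the product gives
$$N_j=I+U(I-DT)^{-1}DU^T .$$
Thus $\Sigma^{(j)}-I$ has rank at most $j$. By Weyl's inequality, its top $j$ eigenvalues are uniformly within $o_P(1)$ of the ordered $d_i$.

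Outside an event of vanishing probability, $\Sigma^{(j)}$ therefore has dimension $j$ and profile $\pi$. Take $j_0=0$ and $j_1=q$ in (15), and choose a realization outside that event with power at most $\beta_q+o(1)$. ∎

### B.4 Proofs of the remaining results

**Proof of Corollary 4.2.** Put $q_k=k\lceil2x\Delta\rceil$ for $1\le k\le K+1$, and let $\mathbb P_k$ refer to $\Sigma^{(q_k)}$. Test $q_k$ against $q_{k+1}$ by comparing $\tilde q$ with their midpoint. By (15), applied along subsequences, the two errors sum to at least $2\Phi(-x)-o(1)$. Hence
$$\mathbb P_k(\tilde q-q_k\ge x\Delta)+\mathbb P_{k+1}(\tilde q-q_{k+1}\le-x\Delta)\ge2\Phi(-x)-o(1).$$
Summing over $k\le K$, we find a $k$ with
$$\mathbb P_k(|\tilde q-q_k|\ge x\Delta)\ge\tfrac{2K}{K+1}\Phi(-x)-o(1).$$
Take $K$ large and choose a realization as in Section B.3. ∎

**Proof of Corollary 4.3.** The statistic is $\|T_m-I\|_F^2$. By (4), its derivatives in $\xi_t^2/n$ and $\eta_t^2/n$ approach $4\gamma$ and $2(1+\gamma)$ away from the two ends. The Taylor remainder is $O_P(m/p)$, as in Appendix A. By (6), the centered and rescaled statistic is
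$$2\sqrt\gamma\,\Big(Z_1+q\bar a\sqrt{\tfrac m{2p}}\Big)+(1+\gamma)\Big(Z_2+q\bar b\sqrt{\tfrac m{2p}}\Big)+o_P(1).$$
This gives the stated power. At $\gamma=1$ we have $a(h)=b(h)$, so $\vartheta=0$. ∎

**Proof of Theorem 4.4.** Take
$$f(\lambda)=1-\Big(1-\frac{\lambda-1}{\sqrt\gamma\,h_+}\Big)^{K},\qquad\text{where }(1-h_-/h_+)^K\le\varepsilon .$$
Then $|\operatorname{tr}f(\Sigma)-q|\le\varepsilon q$. Put $\mu_k=p^{-1}\operatorname{tr}\Sigma^k$. For $k\le K$, the Wick expansion shows that $p^{-1}\operatorname{tr}S^k$ has variance $O(p^{-2})$ and mean
$$\mu_k+Q_k(\gamma,\mu_1,\dots,\mu_{k-1})+O(1/p),$$
where $Q_k$ is a fixed polynomial [16, 17].

Average $p^{-1}g^TS^kg$ over $\lfloor m/K\rfloor$ independent standard Gaussian vectors $g$. This uses at most $m$ products for all $k\le K$ together, and it estimates $\mu_k+Q_k$ with mean square error $O(1/(mp))$. The triangular system for $\mu_1,\dots,\mu_K$ has a polynomial inverse, which is Lipschitz on bounded sets. By Chebyshev's inequality, we recover all the $\mu_k$ to within $C/\sqrt{mp}$ with probability at least $1-\varepsilon$. This gives $\operatorname{tr}f(\Sigma)$ to within $C\sqrt{p/m}$.

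For the converse, let $\pi$ be a point mass in $(h_-,\min(1,h_+))$. Increase $m$ if necessary so that $m\to\infty$ while still $m=o(p/q^2)$. Then $q=o(\Delta)$, and (14) gives $\beta_{2q}-\beta_q\to0$. By Section B.3, $\Sigma^{(q)}$ and $\Sigma^{(2q)}$ belong to the class, with dimensions $q$ and $2q$, with probability tending to one. ∎
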